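# Collision-Free Optimal Transport of Linear Systems over Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when optimal transport of a linear time-invariant (LTI) system between measures supported on its equilibria keeps the agents at distinct positions. Non-crossing in the state space does not decide this, because two agents can meet with different velocities. We give an exact criterion for translation-invariant costs and use it to classify all controllable systems. Apart from single integrators, transport is collision-free for every convex cost exactly when the system has one input, no zeros and order two. It is collision-free for every quadratic cost exactly when the system has one input, no zeros and order at most six. For such systems of any order, we rule out collisions for every weighted sum of squared derivatives, and for the minimum energy cost when all damping ratios are at least $1/\sqrt2$. This constant is sharp. The positive results extend to decoupled copies in any dimension. In an example of order seven, minimum energy transport sends the whole swarm through one point.

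**Keywords:** Optimal Transport; Linear Time Invariant Systems; Collision Avoidance.

## 1 Introduction

A useful property of classical optimal transport is that particles moving along optimal paths do not meet [10], [15, Chapter 8]. For costs that come from linear quadratic (LQ) control, transport maps and their interpolations have been studied in [6, 2], and interpolation inequalities in [12]. These works concern measures on the full state space.

Elamvazhuthi and Jacobs [4] proved that an optimal map also exists when both measures are supported on the equilibria of an LTI system. This models a swarm of robots that starts and ends at rest. Between those times the robots leave the equilibrium set, and two robots with different states may occupy the same position. This paper determines when that happens.

The closest earlier result is due to Turpin, Michael and Kumar [14]. They showed that assignment by squared distance, followed by synchronized straight-line motion, avoids collisions. This covers integrator chains whose cost is a single squared derivative, since their optimal time law is an explicit increasing polynomial. A different approach imposes avoidance as a constraint, as in the recent solution for two double integrators [8]. We know of no earlier classification for general dynamics and costs.

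For one input and a quadratic cost, the question becomes whether an optimal rest-to-rest motion can overshoot. The effect of zeros on step responses is well known [7], but the main difficulty here concerns systems without zeros. Their optimal velocity solves a clamped boundary value problem of high order with a constant load. Positivity for clamped problems is classical when the characteristic roots are real [3], and is known for certain fourth-order operators [9]. In general there is no maximum principle, and even a uniformly loaded plate can change sign [5]. We use a sign count for Fourier coefficients and a Pohozaev identity instead.

Section 2 formulates the problem. Section 3 proves the criterion and the main result (Theorem 3.11). Section 4 treats minimum energy and LQ costs.

## 2 Background and Motivation

Consider the controllable system
$$\dot\gamma=A\gamma+Bu,\qquad t\in[0,1],$$
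where $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$ has rank $m$. Let $E=\ker A$ have dimension $p\ge1$. Controllability gives $p\le m$. Fix any linear projection $P$ onto $E$, for example the orthogonal one, and call $q=P\gamma$ the **position**. We use the running costs of [4].

**Assumption 2.1.** The function $L:\mathbb R^d\times\mathbb R^m\to\mathbb R$ satisfies, for some $\theta>0$:

1. $L(\gamma,u)\ge\theta|u|^2$;
2. $L(\gamma,u)-\theta|u|^2$ is convex;
3. $L(\gamma+e,u)=L(\gamma,u)$ for all $e\in E$.

Such costs are called **admissible**. A **quadratic** cost is an admissible cost that is a quadratic form in $(\gamma,u)$, with cross terms allowed.

For $z\in E$, let $\gamma_z$ minimize $\int_0^1L(\gamma,u)\,dt$ among trajectories from $0$ to $z$ with $u\in L^2$. The minimizer exists and is unique by Assumption 2.1. Let $h(z)$ be its cost, and put $q_z=P\gamma_z$. The optimal trajectory from $x\in E$ to $y\in E$ is then $x+\gamma_{y-x}$, with cost $h(y-x)$.

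Throughout, $\mu$ and $\nu$ are compactly supported probability measures on $E$, absolutely continuous with respect to Lebesgue measure on $E$. Let $T$ minimize $\int h(T(x)-x)\,d\mu$ subject to $T_\#\mu=\nu$. The agent that starts at $x$ has position
$$X_t(x)=x+q_{T(x)-x}(t).$$
The transport is **collision-free** if, for all $\mu$ and $\nu$, there is a set of full $\mu$-measure on which every $X_t$ is injective. **Our goal is to find the systems and costs with this property.**

One class of systems will be central. We call the system a **chain of order $d$** if $m=1$ and $PA^kB=0$ for $0\le k\le d-2$. Equivalently, the transfer function from input to position has $d$ poles and no zeros. In this case $q,\dot q,\dots,q^{(d-1)}$ are coordinates on the state space, and the dynamics are
$$a(D)\dot q=u,\qquad D=d/dt,$$
where $s\,a(s)$ is a nonzero multiple of $\det(sI-A)$. With $n=d-1$, trajectories from $0$ to $z$ correspond to velocities $v=\dot q\in H_0^n(0,1)$ with $\int v=z$.

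Rescaling time preserves the classes of chains of order $d$, admissible costs and quadratic costs. We therefore use other time intervals when convenient.

## 3 Analysis

We start from the existence theorem of [4], combined with Kantorovich duality.

**Theorem 3.1** ([4, Section 3], [13, Chapter 1]). *For an admissible cost, $h$ is strictly convex, and the optimal map $T$ exists and is unique $\mu$-a.e. On any closed ball containing both supports there are Lipschitz functions $\varphi,\psi$ such that*
$$\varphi(x)+\psi(y)\le h(y-x),\tag{1}$$
*with equality at $(x,T(x))$ for $\mu$-a.e. $x$.*

The classical argument of exchanging two targets [15, Chapter 8] leads to an exact criterion.

**Proposition 3.2.** *The transport is collision-free if and only if, for all $t\in[0,1]$ and $z_1,z_2\in E$,*
$$h(z_1-\eta)+h(z_2+\eta)\le h(z_1)+h(z_2),\qquad \eta=q_{z_1}(t)-q_{z_2}(t).\tag{2}$$
*If (2) fails, there are $\mu,\nu$ for which every agent collides with another at time $t$.*

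**Proof.** Assume (2), and apply Theorem 3.1 on a ball containing the supports in its interior. For $\mu$-a.e. $x$, equality holds in (1) at $(x,T(x))$, $\varphi$ is differentiable at $x$, and $\psi$ is differentiable at $T(x)$. Let $x_1,x_2$ be such points with $X_t(x_1)=X_t(x_2)$, and put $y_i=T(x_i)$ and $z_i=y_i-x_i$.

Then $\eta=x_2-x_1$, so (2) forces equality in (1) at all four pairs $(x_i,y_j)$. Hence $-\nabla\varphi(x_1)\in\partial h(y_j-x_1)$ for $j=1,2$, and strict convexity gives $y_1=y_2$. Likewise $\nabla\psi(y_1)\in\partial h(y_1-x_i)$ for $i=1,2$, so $x_1=x_2$.

Now suppose that (2) fails. Put $x_i=-q_{z_i}(t)$ and $y_i=x_i+z_i$. Since $\eta\notin\{0,z_1-z_2\}$, we have $x_1\ne x_2$ and $y_1\neq y_2$. The failure of (2) lets us choose numbers $\alpha_1,\alpha_2$ with
$$\alpha_i-\alpha_j+h(z_j)<h(y_j-x_i)\qquad(i\neq j).$$
Take $\pi_i\in\partial h(z_i)$. For $e\in E$ with $|e|\le\varepsilon$, define
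$$\varphi(x_i+e)=\alpha_i-\langle\pi_i,e\rangle,\qquad \psi(y_i+e)=h(z_i)-\alpha_i+\langle\pi_i,e\rangle .$$
For small $\varepsilon$ these functions satisfy (1), by convexity for equal indices and by continuity otherwise. Equality holds at $(x_i+e,y_i+e)$. Thus $T(x_i+e)=y_i+e$ is optimal between the uniform measures on the two pairs of balls. Finally, $X_t(x_1+e)=X_t(x_2+e)=e$. $\square$

We record three consequences.

- For decoupled systems with a sum of costs, both sides of (2) are additive. The product is therefore collision-free exactly when every factor is.
- If $p=1$, the left side of (2) is strictly convex in $\eta$, and equality holds at $\eta=0$ and $\eta=z_1-z_2$. So (2) is equivalent to
$$0\le q_{z_1}(t)-q_{z_2}(t)\le z_1-z_2\qquad(z_1>z_2).\tag{3}$$
- For a quadratic cost, $h$ is a positive definite form and $q_z(t)=S(t)z$ is linear in $z$. Then (2) is equivalent to
$$h\big(S(t)z-z/2\big)\le h(z/2)\qquad(z\in E).\tag{4}$$
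In words, each agent stays in the $h$-ball whose diameter joins its endpoints.

Next we study chains with quadratic costs. Extend $v\in H_0^n$ by zero, and let $\hat v$ be its Fourier transform. Plancherel's theorem gives $\int L\,dt=\langle v,v\rangle_w$, where
$$\langle f,g\rangle_w=\frac1{2\pi}\int_{\mathbb R}w(\omega)\hat f(\omega)\overline{\hat g(\omega)}\,d\omega$$
and $w(\omega)\ge\theta|a(i\omega)|^2$ is an even polynomial of degree $2n$.

We call any nonzero, nonnegative, even polynomial a **symbol**. A symbol of degree $2n$ equals $|b(i\omega)|^2$ for a real polynomial $b$ of degree $n$. It therefore defines an equivalent inner product on $H_0^n(I)$ for each bounded interval $I$. Its **profile** on $I$ is the unique solution of
$$\mathcal Wv=1,\qquad v\in H_0^n(I),\qquad \mathcal W=w(-iD).$$
The profile is smooth on $\bar I$ and symmetric about the midpoint. It satisfies $\langle v,f\rangle_w=\int f$ for all $f\in H_0^n(I)$, so $\int v>0$. By the Cauchy–Schwarz inequality, the optimal velocities are multiples of the profile on $(0,1)$. Thus
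$$S(t)=\int_0^tv\Big/\int_0^1v.$$

We call $w$ **safe** if its profile on every interval $(\alpha,\beta)$ satisfies $\int_\alpha^tv>0$ for all $t\in(\alpha,\beta)$. By symmetry, this is the same as requiring $\int_t^\beta v>0$. A safe symbol gives $0<S(t)<1$ on $(0,1)$, and hence (3).

**Lemma 3.3.** *Every symbol of degree at most eight is safe.*

**Proof.** Let $\deg w=2n$. The case $n=0$ is immediate. For $n\geq1$, rescale to $I=(0,2\pi)$. Since $v$ is symmetric and $v(0)=0$, it has an absolutely convergent expansion
$$v(t)=\sum_{k\ge1}c_k(1-\cos kt),\qquad \sum_{k\ge1}c_k>0.$$
Integration by parts gives
$$\int_0^{2\pi}v^{(2j)}\cos kt\,dt=-\pi(-k^2)^jc_k+\sum_{l=1}^j(-k^2)^{j-l}\big[v^{(2l-1)}\big]_0^{2\pi}.$$
The brackets vanish when $2l\le n$. Testing $\mathcal Wv=1$ against $\cos kt$ therefore yields
$$w(k)c_k=\rho(k^2)\qquad(k\ge1),\tag{5}$$
where $\rho$ is a polynomial of degree at most $\lfloor(n-1)/2\rfloor$. Also, $w$ has at most $\lfloor n/2\rfloor$ distinct positive zeros, because it is even and nonnegative.

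Suppose $n\le2$, so that $\rho$ is constant. If $\rho\ne0$, all the $c_k$ have the same sign. If $\rho=0$, at most one $c_k$ is nonzero. In both cases all $c_k\ge0$, and the claim follows.

Suppose $n=3$ or $4$. Then $c_k=O(k^{-4})$ by (5), and
$$\sum_{k\ge1}k^2c_k=\ddot v(0)=0.\tag{6}$$
In particular, at least two coefficients are nonzero. If $\rho\equiv0$, exactly two are. Otherwise $\rho$ is a nonzero affine function, and $c_k$ has the sign of $\rho(k^2)$ whenever that value is nonzero. In either case the sequence changes sign only once. That is, there are $\epsilon\in\{1,-1\}$ and $k_0\geq1$ such that $\epsilon c_k\ge0$ for $k\le k_0$ and $\epsilon c_k\le0$ for $k>k_0$.

The function $g(x)=(x-\sin x)/x^3$ is strictly decreasing on $(0,\infty)$. Indeed, $g'<0$ is the Cusa–Huygens inequality $3\sin x<x(2+\cos x)$, which follows from
$$\Big(x-\frac{3\sin x}{2+\cos x}\Big)'=\Big(\frac{1-\cos x}{2+\cos x}\Big)^2 .$$
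Using (6), we obtain for $0<t\le2\pi$
$$\epsilon\int_0^tv=t^3\sum_{k\ge1}\epsilon k^2c_k\,\big[g(kt)-g(k_0t)\big]>0,$$
since every term is nonnegative and at least one is positive. Taking $t=2\pi$ shows that $\epsilon=1$. $\square$

The velocity itself need not be positive here. For $w=(\omega^2-4)^2(\omega^2-9)^2$, the profile on $(0,2\pi)$ is a positive multiple of $\frac14(1-\cos2t)-\frac19(1-\cos3t)$, which is negative at $\pi$.

The next lemma has no restriction on the degree. It applies the multiplier of Pohozaev [11], centered at a hypothetical zero of the profile.

**Lemma 3.4.** *If $w$ is a symbol and $\omega w(\omega)$ is nondecreasing, then every profile of $w$ is positive on its open interval. In particular, $w$ is safe.*

**Proof.** We may assume $\deg w=2n\ge2$. Suppose that $v$ vanishes at an interior point of $I$, which we translate to $0$. Let $G\in H_0^n(I)$ represent evaluation there, so that $\langle G,f\rangle_w=f(0)$ and $G\ne0$. Then
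$$\int G=\langle v,G\rangle_w=v(0)=0 .$$
Hence $G=\dot g$ for some $g\in H_0^{n+1}(I)$. Take $f(t)=t\,g(t)$. Since $f(0)=0$, $\hat G=i\omega\hat g$ and $\hat f=i\hat g'$, we have
$$0=2\pi\langle G,f\rangle_w=\frac12\int\omega w\,\big(|\hat g|^2\big)'\,d\omega=-\frac12\int(\omega w)'\,|\hat g|^2\,d\omega .$$
The integration by parts is valid because $g$ and $tg$ belong to $H^{n+1}(\mathbb R)$. The polynomial $(\omega w)'$ is nonnegative and nonzero, so $g=0$, a contradiction. Thus $v$ has no interior zero, and $\int v>0$ fixes its sign. $\square$

Real modes can be added freely. To show this we differentiate with respect to the interval, in the manner of Hadamard's variational formula and Krein's treatment of convolution equations.

**Lemma 3.5.** *If $w$ is safe and $\sigma\ge0$, then $\tilde w=(\omega^2+\sigma^2)w$ is safe.*

**Proof.** Let $\deg w=2n$, and let $v_r,\tilde v_r$ be the two profiles on $(-r,r)$. They are even exponential polynomials. By Cramer's rule they depend smoothly on $r>0$. The function $D\mathcal W\tilde v_r$ is odd and is annihilated by $\sigma^2-D^2$. Hence
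$$D\mathcal W\tilde v_r(t)=\beta(r)\,\frac{\sinh\sigma t}{\sigma},$$
where the quotient means $t$ if $\sigma=0$.

We have $\beta(r)\neq0$, since otherwise $D\tilde v_r\in H_0^n$ would be annihilated by $\mathcal W$ and would vanish. Similarly $\tilde v_r^{(n+1)}(r)\ne0$, since otherwise $D\tilde v_r\in H_0^{n+1}$ would be annihilated by $\tilde w(-iD)$.

Put $f_r=\tilde v_r/|\beta(r)|$. Then $D\mathcal Wf_r$ is independent of $r$, so $\mathcal W\partial_rf_r$ is a constant $\kappa(r)$. Differentiating the boundary conditions gives
$$(\partial_rf_r)^{(j)}(\pm r)=\mp f_r^{(j+1)}(\pm r),\qquad 0\le j\le n.$$
The right side is zero for $j<n$ and nonzero for $j=n$. Therefore $\partial_rf_r=\kappa(r)v_r$, where $\kappa$ is continuous and never zero.

Set $F_t(r)=\int_t^rf_r$. Since $f_r(r)=0$,
$$F_t'(r)=\kappa(r)\int_t^rv_r\qquad(r>|t|),$$
and the last integral is positive because $w$ is safe. Evenness gives $F_0(r)>0$. For small $t>0$ we thus have $F_t(1)>0=F_t(t)$, which shows that $\kappa>0$. For every $t\ne0$ we have $F_t(|t|)\ge0$, and so $F_t(r)>0$ for all $r>|t|$. $\square$

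For order two, the usual comparison argument handles all convex costs.

**Lemma 3.6.** *If $A=0$, or if the system is a chain of order two, then the transport is collision-free for every admissible cost.*

**Proof.** If $A=0$, then $B$ is invertible and $L$ depends only on $u$. Jensen's inequality gives $q_z(t)=tz$, and (2) follows from the convexity of $h$.

For a chain of order two, let $v_1,v_2\in H_0^1$ be optimal for $z_1>z_2$. The velocities $\max(v_1,v_2)$ and $\min(v_1,v_2)$ have the same total cost as $v_1$ and $v_2$. With $\delta=\int(v_2-v_1)_+$, this gives
$$h(z_1+\delta)+h(z_2-\delta)\le h(z_1)+h(z_2).$$
Strict convexity forces $\delta=0$. Hence $v_1\ge v_2$, which implies (3). $\square$

We turn to the negative results. The following lemma lets us work with degenerate costs.

**Lemma 3.7.** *Let $F(\gamma,u)$ be a linear map that vanishes on $E\times\{0\}$. Let $\ell\ge0$ be smooth, with Hessian between two positive multiples of the identity. Let $\mathcal F_z$ be the $L^2$ closure of the signals $F(\gamma,u)$ along trajectories from $0$ to $z$, and let $f_z$ minimize $J(f)=\int\ell(f)$ on $\mathcal F_z$.*

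*Then $L_\varepsilon=\ell(F(\gamma,u))+\varepsilon|u|^2$ is admissible. As $\varepsilon\downarrow0$, its optimal cost $h_\varepsilon(z)$ tends to $J(f_z)$, and its optimal signal $f^\varepsilon$ tends to $f_z$ in $L^2$.*

**Proof.** Admissibility is immediate. For any fixed trajectory from $0$ to $z$,
$$J(f_z)\le J(f^\varepsilon)\le h_\varepsilon(z)\le J(F(\gamma,u))+\varepsilon\|u\|_{L^2}^2 .$$
Let $\varepsilon\downarrow0$ and take the infimum over trajectories. Since $J$ is continuous on $L^2$, both middle terms tend to $J(f_z)$. Strong convexity of $J$ on the affine set $\mathcal F_z$ gives $f^\varepsilon\to f_z$. $\square$

**Proposition 3.8.** *If $A\ne0$ and the transport is collision-free for every quadratic cost, then the system is a chain.*

**Proof.** By Brunovský's theorem [1], a change of coordinates and feedback turn the system into $m$ chains of integrators. Their first coordinates form an output $y=C\gamma\in\mathbb R^m$ with two properties. Every smooth $y$ comes from a trajectory, and $\gamma=M(D)y$ for a polynomial matrix $M$.

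Constant trajectories show that $C$ is injective on $E$. After a linear change of $y$, we may identify $E$ with $\mathbb R^p$ and assume that $Ce=(e,0)$. In this proof, subscripts $1$ and $2$ on vectors in $\mathbb R^m$ denote the blocks in $\mathbb R^p\times\mathbb R^{m-p}$.

Put $\xi=(\dot y_1,y_2)$. This is a linear function of $(\gamma,u)$ that vanishes on $E\times\{0\}$. Extend trajectories from $0$ to $z$ by rest outside $[0,1]$. Then $\xi$ is supported in $[0,1]$ and $\int\xi_1=z$. Conversely, every $\xi\in C_c^\infty(0,1)$ with $\int\xi_1=z$ occurs. As distributions on $\mathbb R$,
$$\dot q=R(D)\xi,\qquad R(0)=[I\;\;0],$$
for a polynomial matrix $R$.

Let $K$ be any matrix such that $K^2=0$ and $K\xi$ is a function of the state alone. We claim that
$$R(s)(I+sK)=[I\;\;0].\tag{7}$$

Fix $\zeta\in\mathbb R^m$ with $z=\zeta_1\neq0$. Choose a Euclidean norm $\|\cdot\|$ for which $\zeta$ is orthogonal to $\{0\}\times\mathbb R^{m-p}$. Apply Lemma 3.7 with $\ell=\|\cdot\|^2$ and the signal $f=\xi-K\dot\xi$. Since $\xi=f+K\dot f$, we have $\mathcal F_z=\{f\in L^2:\int f_1=z\}$. The minimizer is therefore $\zeta\mathbf 1_{[0,1]}$. Moreover, $h_\varepsilon$ tends to the positive definite form $h_0(e)=\min\{\|\zeta'\|^2:\zeta_1'=e\}$.

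Write $R(s)(I+sK)\zeta=\sum_jr_js^j$, where $r_0=z$. The optimal positions converge as distributions to
$$q=\sum_jr_jD^j\tau,\qquad \tau(t)=\min(t_+,1).$$
They are uniformly bounded by (4). Hence $q$ is a function, with values almost everywhere in the convex set $\{x:h_0(x-z/2)\le h_0(z/2)\}$. This forces $r_j=0$ for $j\ge2$, so $q(t)=tz+r_1$ on $(0,1)$. Letting $t\to0$ and $t\to1$ gives $h_0(r_1\pm z/2)\le h_0(z/2)$. Adding these inequalities gives $r_1=0$. The allowed $\zeta$ are dense, so (7) follows.

Taking $K=0$ shows that $R\equiv[I\;\;0]$. If $m=1$, this says that $q=y$, so the system is a chain.

Suppose that $m\ge2$. If $p<m$, let $k$ and $e$ be the last and first basis vectors of $\mathbb R^m$. If $p=m$, then $d>m$ because $A\ne0$, so some Brunovský chain has length at least two. In that case choose $k\neq0$ such that $k^\top\dot y$ is a function of the state, and choose $e\ne0$ with $k^\top e=0$. In both cases $K=ek^\top$ is allowed and $[I\;\;0]K\neq0$. This contradicts (7). $\square$

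For a chain, we use Lemma 3.7 with $F=b(D)v$, where $j=\deg b\le d-1$. By density of $C_c^\infty$,
$$\mathcal F_z=\Big\{b(D)v:\ v\in H_0^j,\ \int v=z\Big\},$$
and the optimal velocities converge in $H_0^j$. A strict violation of (3) in the limiting problem therefore persists for small $\varepsilon$.

**Proposition 3.9.** *Every chain of order $d\ge7$ has a quadratic cost for which the transport is not collision-free.*

**Proof.** Work on $(0,2\pi)$, with $\ell(f)=f^2$ and $b(s)=\prod_{k=6}^8(1+s^2/k^2)$. Put
$$v(t)=1-\sum_{k=6}^8c_k\cos kt,\qquad c_k=\prod_{j\in\{6,7,8\}\setminus\{k\}}\frac{j^2}{j^2-k^2}.$$
Lagrange interpolation gives $\sum c_k=1$ and $\sum k^2c_k=\sum k^4c_k=0$. Hence $v\in H_0^6$. Also $b(D)v=1$, while every competitor $\tilde v$ satisfies $\int b(D)\tilde v=\int\tilde v$. By Jensen's inequality, $v$ is the limiting minimizer for $z=2\pi$. Since $c_7=-768/65$,
$$\int_0^{\pi/2}v=\frac\pi2-\frac{768}{455}<0.\tag{8}$$
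This violates (3) with $z_2=0$. $\square$

**Proposition 3.10.** *Every chain of order $d\ge3$ has a smooth admissible cost for which the transport is not collision-free.*

**Proof.** Work on $(-r,r)$ with $r=3\pi/4$, and take $b(s)=1+s^2$. The map $v\mapsto f=v+\ddot v$ identifies $H_0^2$ with the functions in $L^2$ that are orthogonal to $\cos t$ and $\sin t$. Under this identification,
$$z=\int_{-r}^rf,\qquad q(t)=\int_{-r}^t\big(1-\cos(t-t')\big)f(t')\,dt'.$$

Let $\chi\ge0$ be smooth, nonzero and supported in $(0,1/\sqrt2)$. Choose $g$ with $g'=\delta+\chi$, and put $\rho(t)=g'(-\cos t)$. Wherever $\chi(-\cos t)>0$, we have $\cos t<-\sqrt2\cos^2t$. So for small $\delta>0$,
$$\kappa:=\frac{\int\rho\cos t\,dt}{\int\rho\cos^2t\,dt}<-\sqrt2 .$$
Since $\int\cos t\,dt\ne0$, we can add a constant to $g$ so that $\int g(-\cos t)\cos t\,dt=0$. Let $\ell\ge0$ be a primitive of $g^{-1}$. It satisfies the hypotheses of Lemma 3.7.

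By the implicit function theorem, there is a smooth function $\beta(\lambda)$ near $0$, with $\beta(0)=1$ and $\beta'(0)=\kappa$, such that
$$f_\lambda(t)=g\big(\lambda-\beta(\lambda)\cos t\big)$$
is orthogonal to $\cos t$. It is even, so it is also orthogonal to $\sin t$. Since $\ell'(f_\lambda)=\lambda-\beta(\lambda)\cos t$, convexity shows that $f_\lambda$ is the limiting minimizer for $z_\lambda=\int f_\lambda$.

At $\lambda=0$ we have $\partial_\lambda f_\lambda=\rho\,(1-\kappa\cos t)$. The definition of $\kappa$ gives
$$\partial_\lambda z_\lambda=\int\rho\,(1-\kappa\cos t)^2\,dt>0 .$$
On the other hand, $1-\kappa\cos r=1+\kappa/\sqrt2<0$. Hence $\partial_\lambda q(t)<0$ for $t$ slightly larger than $-r$. This violates (3). $\square$

We can now state the main result.

**Theorem 3.11.** *Consider any system and position as in Section 2.*

*(a) The transport is collision-free for every admissible cost if and only if $A=0$ or the system is a chain of order two.*

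*(b) It is collision-free for every quadratic cost if and only if $A=0$ or the system is a chain of order at most six.*

*(c) For a chain of any order, it is collision-free for every quadratic cost whose symbol has the form*
$$w(\omega)=w_0(\omega)\prod_j(\omega^2+\sigma_j^2),\qquad\sigma_j\geq0,$$
*where $\deg w_0\le8$ or $\omega w_0(\omega)$ is nondecreasing.*

*Decoupled products of collision-free systems, with the sum of their costs, are collision-free.*

**Proof.** Lemmas 3.3–3.5 show that the symbols in (c) are safe, so (c) follows from (3). A chain of order $d\le6$ has symbols of degree $2d-2\le8$, which proves sufficiency in (b). Necessity in (b) follows from Propositions 3.8 and 3.9. Part (a) follows from Lemma 3.6 and Propositions 3.8 and 3.10. The last statement is the additivity of (2). $\square$

## 4 Examples

Consider $p$ decoupled copies of one chain, with the same quadratic cost on each axis. As observed in [4], $h$ is a multiple of the squared Euclidean norm. We have
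$$X_t=(1-S(t))\,\mathrm{id}+S(t)\,T .$$
If the symbol is safe, the positions follow McCann's interpolation [10] with time law $S(t)$. Monotonicity of $T$ then gives
$$|X_t(x)-X_t(x')|^2\ge(1-S(t))^2|x-x'|^2+S(t)^2|T(x)-T(x')|^2 .$$
The same inequality holds for an optimal assignment of finitely many robots. If their starting points are $\Delta$-separated, and so are their targets, they remain at least $\Delta/\sqrt2$ apart. This is the clearance found in [14], which therefore holds for every symbol in Theorem 3.11(c).

**Minimum Energy Costs.** For $L=u^2$ the symbol is $|a(i\omega)|^2$. A real root $\sigma$ of $a$ contributes the factor $\omega^2+\sigma^2$. A nonreal pair $\lambda,\bar\lambda$ with damping ratio $\zeta=|\operatorname{Re}\lambda|/|\lambda|$ contributes
$$\omega^4+2(2\zeta^2-1)|\lambda|^2\omega^2+|\lambda|^4 .$$
By Theorem 3.11(c), *minimum energy transport is collision-free if the chain has at most two nonreal pairs of eigenvalues, counted with multiplicity, or if every pair has damping ratio at least $1/\sqrt2$.* Both constants are sharp.

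For three pairs, take the chain of order seven with
$$a(s)=\prod_{k=6}^8\Big(1+\frac{s^2}{(2\pi k)^2}\Big).$$
By (8), $S(\tfrac14)=\tfrac14-\tfrac{384}{455\pi}<0$. The dilation $T(x)=\big(1-1/S(\tfrac14)\big)x$ is the gradient of a convex function, so it is optimal from any $\mu$ to $T_\#\mu$. It gives $X_{1/4}\equiv0$. Thus *a swarm that is asked to expand first collapses to a single point.*

For the damping constant, fix $0<\zeta<1/\sqrt2$ and let $a=b^N$, where $b(s)=s^2+2\zeta s+1$. Let $v$ be the profile on $(0,\tau)$. Its control $u=a(D)v$ satisfies $a(-D)u=1$ and is orthogonal to $\ker a(-D)$. So $1-u$ is the orthogonal projection of $1$ onto that kernel.

The kernel has a basis $g_j(\tau-t)$, where the $g_j$ are fixed and decay exponentially. As $\tau\to\infty$, the Gram matrix has an invertible limit, and the inner products with $1$ converge. Hence $u\to1$ locally uniformly on $[0,\infty)$. It follows that $\int_0^tv$ converges to the function $q_\infty$ with Laplace transform $1/(s^2b(s)^N)$.

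If $q_\infty$ were nonnegative, we would have
$$|s|^2|b(s)|^N\ge\sigma^2b(\sigma)^N\qquad(\sigma=\operatorname{Re}s>0).$$
But $|b(i\omega)|<1$ for small $\omega\ne0$, so we can fix $s$ with $\sigma>0$ and $|b(s)|<1<b(\sigma)$. The inequality then fails for large $N$. For such $N$, condition (3) fails on all sufficiently long horizons. Rescaling to $[0,1]$ leaves $\zeta$ unchanged.

**Linear Quadratic Costs.** Consider $q^{(d)}=u$ in $\mathbb R^p$, with a weighted sum of squared velocity, acceleration, jerk and higher derivatives:
$$L=\sum_{k=1}^d\alpha_k|q^{(k)}|^2,\qquad\alpha_k\ge0,\quad\alpha_d>0 .$$
The symbol $w=\sum_k\alpha_k\omega^{2k-2}$ satisfies Lemma 3.4. Hence *$S$ is strictly increasing and the transport is collision-free, for every order and every choice of weights.*

The double integrator in $\mathbb R^p$ also allows matrix weights. If $L=\langle\dot q,Q\dot q\rangle+\langle u,Ru\rangle$ with $Q\succeq0$ and $R\succ0$, simultaneous diagonalization decouples the problem, and the transport is collision-free. For $p\ge2$, Theorem 3.11(b) shows that a cross term between velocity and control can destroy this property.

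## 5 Conclusion

Optimal transport between equilibrium measures can cause collisions, and inequality (2) decides exactly when it does. For single-input systems without zeros, avoidance is automatic up to order two for convex costs and up to order six for quadratic costs. It holds in every order for weighted sums of squared derivatives. Apart from single integrators, every other system has a quadratic cost that produces collisions. For a given quadratic cost that couples several inputs, (4) is an exact test, but we have not found a frequency-domain condition like Theorem 3.11(c) in that setting.
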